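\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\SD}{SD}
\DeclareMathOperator{\supp}{supp}

\title{One-Bit Local Leakage Resilience Below Half:\\
An Elementary Proof from the Plotkin Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that Shamir secret sharing over
prime fields withstands one arbitrary bit of leakage from each share at
a threshold rate below one half. With \(\delta=10^{-6}\) and \(n\)
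larger than an absolute constant, we show two statements.
\begin{itemize}
\item For every prime \(p>n\), all distinct nonzero evaluation points,
  and every threshold \(k\ge(1/2-\delta)n\), Shamir sharing among \(n\)
  parties is \(2e^{-\delta n}\)-resilient to one-bit local leakage.
\item More generally, over any finite field of odd order, every linear
  code of length \(n\) and dual distance at least \((1/2-\delta)n\) is
  \(e^{-\delta n}\)-resilient to one-bit local leakage.
\end{itemize}
Up to the constants, the first statement is due to Nguyen and to Sun and
Wootters. Zhang, Wang, and Kong have since extended it to every positive
constant rate. All of these proofs depend on the recent theorems that
Reed--Solomon codes are list decodable and list recoverable up to
capacity. We replace that input by a weighted form of Plotkin's bound,
proved in less than a page. The other ingredients are Parseval's
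identity and the Cauchy--Schwarz and AM--GM inequalities.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In Shamir's scheme~\cite{Sha79}, a dealer hides a secret as the value at
zero of a random polynomial of degree less than \(k\), and hands one
further value to each of \(n\) parties. A coalition of \(k-1\) parties
learns nothing. Benhamouda, Degwekar, Ishai, and Rabin~\cite{BDIR21}
asked about a different adversary, who sees a single bit of each of the
\(n\) shares and chooses the functions that compute those bits. In
characteristic two, such an adversary can sometimes recover the whole
secret~\cite{GW16}. Over prime fields, Benhamouda et al.\ proved
security when \(k/n\) is close to one. They conjectured it for every
positive constant rate, and for all schemes built from MDS codes.

The required rate fell in several steps~\cite{MPSW21,MNPW22,KK23,Kas24},
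but for years it stayed above one half. Nguyen~\cite{Ngu26} and,
independently, Sun and Wootters~\cite{SW26} passed that point for
arbitrary evaluation points. Zhang, Wang, and Kong then reached
\(0.489\)~\cite{ZWK26a}, and finally every positive constant
rate~\cite{ZWK26b}. Each of these four proofs counts dual codewords
using the list decoding or list recovery of Reed--Solomon codes up to
capacity~\cite{BCPZZ26,Jer26}, which was itself a long-standing open
problem.

\emph{Summary of our results.}
We show that crossing one half needs no list-decoding theorem and no
property of polynomials beyond interpolation. The minimum distance of
the dual code is enough, when it is used through Plotkin's averaging
argument~\cite{Plo60}.

\subsection{Our contributions}
\label{sec:contributions}

Let \(\F\) be a finite field, and let
\(\alpha_1,\ldots,\alpha_n\in\F\) be distinct and nonzero. In
\((n,k)\)-Shamir sharing, the shares of \(s\in\F\) are
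\((P(\alpha_1),\ldots,P(\alpha_n))\), where \(P\) is uniform among the
polynomials with \(\deg P<k\) and \(P(0)=s\). A \emph{one-bit local
leakage function} is a map
\(\vec\tau(\vec x)=(\tau_1(x_1),\ldots,\tau_n(x_n))\) with arbitrary
\(\tau_i\colon\F\to\{-1,1\}\). The scheme is \emph{\(\eps\)-resilient}
if, for all such \(\vec\tau\) and all pairs of secrets, the two
distributions of the leaked bits are within statistical distance
\(\eps\).

\paragraph{Below half.}
We reprove the main theorem of~\cite{Ngu26} (Theorem~1 there) in full.
Our statement also implies its explicit version, whose constant is
\(1/2-10^{-14}\).

\begin{theorem}[Shamir sharing below half]
\label{thm:shamir}
Let \(\delta=10^{-6}\). There is an absolute constant \(n_0\) such that,
for all \(n\ge n_0\), all primes \(p>n\), all distinct nonzero
evaluation points in \(\F_p\), and all \((1/2-\delta)n\le k\le n\), the
\((n,k)\)-Shamir scheme is \(2e^{-\delta n}\)-resilient to one-bit local
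leakage.
\end{theorem}

\paragraph{From Shamir sharing to codes.}
Write \(\vec U_S\) for a uniform element of \(S\), and \(\SD\) for
statistical distance. A linear code \(C\subseteq\F^n\) is
\emph{\(\eps\)-resilient} if the \emph{leakage distance}
\(\SD(\vec\tau(\vec U_C),\vec\tau(\vec U_{\F^n}))\) is at most \(\eps\)
for every one-bit local leakage function \(\vec\tau\). We deduce
Theorem~\ref{thm:shamir} from the following.

\begin{theorem}[Codes with dual distance near half]
\label{thm:code}
Let \(\delta=10^{-6}\). There is an absolute constant \(n_0\) such that,
for all \(n\ge n_0\) and all finite fields \(\F\) of odd order, every
linear code \(C\subseteq\F^n\) with dual distance at least
\((1/2-\delta)n\) is \(e^{-\delta n}\)-resilient to one-bit local
leakage.
\end{theorem}

In particular, this covers all MDS codes of rate at least
\(1/2-\delta\) over such fields. We know of no earlier bound at or below
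one half that holds for all MDS codes over prime fields. The assumption
of odd order is necessary. In characteristic two, take a nonzero dual
word \(\vec y\) and leak \((-1)^{\mathrm{Tr}(y_ix_i)}\) from coordinate
\(i\). The product of these bits is constant on \(C\) and unbiased on
\(\F^n\).

\paragraph{Scope.}
For Shamir sharing over prime fields, the thresholds
of~\cite{ZWK26a,ZWK26b} are better than ours, and our contribution is
the simpler proof. We have not optimized \(\delta\). The other two
results of~\cite{Ngu26}, on multi-bit leakage above half and on
restricted leakage families, are not treated here.

\subsection{Technical overview}

As in~\cite{Ngu26}, we expand the leakage distribution in an orthonormal
basis indexed by sets \(A\subseteq[n]\). The coefficient \(\Gamma_A\) is
a sum, over the dual words with support \(A\), of products of Fourier
coefficients of the normalized leakage maps. The sets that contain
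almost all coordinates are handled separately from the rest.

\paragraph{Small supports: Singleton and Plotkin.}
A model case shows the idea. Suppose that the dual distance is about
\(n/2\), and that each normalized map has exactly \(M\ge2\) nonzero
Fourier coefficients, all of modulus \(M^{-1/2}\). Let \(N_A\) be the
number of dual words that contribute to \(\Gamma_A\). Ignoring
lower-order factors, the Singleton bound gives \(N_A\le M^{|A|-n/2}\),
so
\[
  \sum_{A\ne\emptyset}\Gamma_A^2
  \le\sum_AN_A^2M^{-|A|}
  \le M^{-n/2}\sum_AN_A .
\]
The last sum is the size of a code of distance \(n/2\) with \(M+1\)
symbols per coordinate. Singleton bounds it by \((M+1)^{n/2}\), which is
slightly too large. Plotkin bounds it by \((M+1)^{(1-1/M)n/2}\), and
this suffices because
\[
  (M+1)^{M-1}<M^M .
\]
For bounded \(M\), the margin is exponential in \(n\) and survives a
small decrease of the distance. For large \(M\), Singleton alone gives
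\(\Gamma_A^2\le M^{|A|-n}\), which is enough once \(A\) omits a constant
fraction of the coordinates.

A general spectrum is not flat. We therefore give each dual word its own
value of \(M\), the reciprocal of the geometric mean of its Fourier
weights, and prove weighted versions of both bounds. This is the new
step.

\paragraph{Large supports: one difference.}
Few sets contain almost every coordinate, so a weak exponential bound
for each of them is enough. One application of Cauchy--Schwarz removes
about \(3n/8\) coordinates and replaces each remaining function \(f(x)\)
by \(f(x)f(x+h)\). The dual distance is now well above half the
remaining length, and ordinary Fourier analysis applies. We remove the
\emph{most biased} coordinates, which avoids a case analysis on the
biases.

\subsection{Related work}

\paragraph{Ideas that we reuse.}
The reduction to codes, the dual-code formula, and Cauchy--Schwarz over
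two information sets come from~\cite{BDIR21}. Bounding the leakage by a
sum of squared correlations is due to Klein and
Komargodski~\cite{KK23}. Proposition~\ref{prop:split} is Nguyen's
splitting inequality~\cite{Ngu26}, which we reprove. Sun and
Wootters~\cite{SW26} use a similar centered expansion.
Lemma~\ref{lem:singleton} is a symmetrized form of Nguyen's bound on a
single component. The differencing in Section~\ref{sec:large} is the
first step of the generalized von Neumann
inequality~\cite{Gow01,GT10}, which was brought to this problem
in~\cite{Ngu24}. The use of conjugate symmetry in
Lemma~\ref{lem:local} adapts the \(U^3\) estimate of~\cite{Ngu26}. The
principle that bias helps by lowering variance appears
in~\cite{KK23,Ngu26}.

\paragraph{What the proof avoids.}
For small supports, Nguyen uses Markov operators, a passage from weights
to lists, and the list-size bound at capacity. The last of these is
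proved by interpolation with hidden derivatives and an algebraic count
of the solutions of a differential equation. For large supports, he uses
a vector-valued von Neumann inequality and two separate estimates,
chosen according to the total bias. None of these is needed here. The
papers~\cite{SW26,ZWK26a} also combine list recovery with Gowers norms,
while~\cite{ZWK26b} combines list recovery with approximation by
polynomial phases and an inverse theorem.

\paragraph{Random evaluation points.}
Hwang, Maji, Shkredov, and Ye reach every positive constant rate for
most evaluation points, with restrictions on the field size
(see~\cite[Table~1]{ZWK26b}). Theorem~\ref{thm:shamir} concerns all
evaluation points and all primes \(p>n\).

\paragraph{Organization.}
Section~\ref{sec:prelim} collects standard facts, and
Section~\ref{sec:split} expands the leakage distance.
Section~\ref{sec:plotkin} proves the weighted Plotkin bound, and
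Section~\ref{sec:main} proves the two theorems.

\section{Preliminaries}
\label{sec:prelim}

From now on \(\F\) has odd order, logarithms are natural, and implied
constants are absolute. We write \([n]=\{1,\ldots,n\}\) and
\(\supp(\vec y)=\{i:y_i\ne0\}\).

\subsection{Codes and Shamir sharing}

The dual of a linear code \(C\subseteq\F^n\) is
\(C^\perp=\{\vec y:\sum_ix_iy_i=0\text{ for all }\vec x\in C\}\). The
code has \emph{dual distance at least \(k\)} if distinct words of
\(C^\perp\) differ in at least \(k\) places. For an integer \(k\), this
holds exactly when the projection of \(C\) to any \(k-1\) coordinates is
onto, that is, when any \(k-1\) coordinates of \(\vec U_C\) are
independent and uniform.

\begin{lemma}[Reduction to codes]
\label{lem:reduction}
If every linear code in \(\F^n\) with dual distance at least \(k\) is
\(\eps\)-resilient, then every \((n,k)\)-Shamir scheme over \(\F\) is
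\(2\eps\)-resilient.
\end{lemma}

\begin{proof}
The shares of zero are uniform on a linear code \(C\). By interpolation,
any \(k-1\) of them can be prescribed freely, so \(C\) has dual distance
at least \(k\). The shares of \(s\) are distributed as
\(\vec U_C+(s,\ldots,s)\). Apply the hypothesis to the maps
\(x\mapsto\tau_i(x+s)\). It shows that the leakage from each secret is
within \(\eps\) of \(\vec\tau(\vec U_{\F^n})\), and the triangle
inequality finishes the proof.
\end{proof}

\subsection{Fourier analysis}

Fix a nontrivial additive character \(\chi\) of \(\F\). For
\(F\colon\F\to\mathbb R\), put
\(\widehat F(a)=\E_x[F(x)\overline{\chi(ax)}]\),
\(\|F\|_q=(\E_x|F(x)|^q)^{1/q}\), and
\(\|\widehat F\|_\infty=\max_a|\widehat F(a)|\). Parseval's identity
reads \(\sum_a|\widehat F(a)|^2=\|F\|_2^2\). For \(a\ne0\), the
frequencies \(a\) and \(-a\) are distinct and
\(|\widehat F(a)|=|\widehat F(-a)|\), so
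\(|\widehat F(a)|^2\le\|F\|_2^2/2\). Also
\(\widehat F(0)^2=(\E F)^2\le\|F\|_2^2\). Together these give
\begin{equation}
\label{eq:symmetry}
  \|\widehat F\|_\infty^2\le\tfrac12\bigl(\|F\|_2^2+(\E F)^2\bigr).
\end{equation}
This is our only use of odd order.

For a linear code \(C\) and real functions
\(\vec F_A=(F_i)_{i\in A}\), define
\(\Gamma(\vec F_A)=\E\prod_{i\in A}F_i(X_i)\), where \(\vec X\) is
uniform on \(C\). The mean of \(\chi(\sum_iy_iX_i)\) is one if
\(\vec y\in C^\perp\) and zero otherwise. Fourier inversion therefore
gives the dual-code formula
\begin{equation}
\label{eq:dual}
  \Gamma(\vec F_A)
  =\sum_{\vec y\in C^\perp:\ \supp(\vec y)\subseteq A}\
   \prod_{i\in A}\widehat F_i(y_i).
\end{equation}

\section{An orthogonal expansion of the leakage distance}
\label{sec:split}

Fix a linear code \(C\subseteq\F^n\) and maps
\(\tau_i\colon\F\to\{-1,1\}\). We may assume that no \(\tau_i\) is
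constant. Indeed, a constant bit is a function of any other bit, so
replacing a constant map cannot decrease the leakage distance. Put
\[
  \mu_i=\E_x\tau_i(x),\qquad
  f_i=\tau_i-\mu_i,\qquad
  g_i=\frac{f_i}{\sqrt{1-\mu_i^2}} .
\]
Then \(\E g_i=0\) and \(\|g_i\|_2=1\).

\begin{proposition}[Splitting by support size]
\label{prop:split}
For every \(r_0\ge0\),
\[
  2\SD\bigl(\vec\tau(\vec U_C),\vec\tau(\vec U_{\F^n})\bigr)
  \le\Bigl(\sum_{1\le|A|\le r_0}\Gamma(\vec g_A)^2\Bigr)^{1/2}
    +\sum_{|A|>r_0}|\Gamma(\vec f_A)| .
\]
\end{proposition}

\begin{proof}
Let \(\nu\) be the law of \(\vec\tau(\vec U_{\F^n})\), a product measure
on \(\{-1,1\}^n\). The functions
\(\phi_A(\vec b)=\prod_{i\in A}(b_i-\mu_i)/\sqrt{1-\mu_i^2}\) form an
orthonormal basis of \(L^2(\nu)\), and
\(\E_\nu|\phi_A|=\prod_{i\in A}\sqrt{1-\mu_i^2}\). In this basis, the
density of \(\vec\tau(\vec U_C)\) with respect to \(\nu\) has
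coefficients \(\E\,\phi_A(\vec\tau(\vec U_C))=\Gamma(\vec g_A)\). Hence
the left side equals
\(\E_\nu\bigl|\sum_{A\ne\emptyset}\Gamma(\vec g_A)\phi_A\bigr|\). Bound
the part with \(|A|\le r_0\) by its \(L^2(\nu)\) norm. Bound each other
term by its \(L^1(\nu)\) norm, which is \(|\Gamma(\vec f_A)|\).
\end{proof}

\section{A weighted Plotkin bound}
\label{sec:plotkin}

When each \(q_i\) below is uniform on \(Q\) symbols, the next lemma is
the classical Plotkin bound, up to lower-order factors. The proof has
the same two steps: fix some coordinates, then compute the average
distance on the others. The one addition is that the fixed coordinates
are chosen to suit the word.

\begin{lemma}[Weighted Plotkin bound]
\label{lem:plotkin}
Let \(3\le k\le n/2\) be an integer, and let \(D\subseteq\F^n\) be a set
in which distinct words differ in at least \(k\) places. Let
\(q_1,\ldots,q_n\) be probability distributions on \(\F\), and let
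\(Q\ge2\) be real. Then
\[
  \Bigl|\Bigl\{\vec y\in D:\prod_{i=1}^nq_i(y_i)\ge Q^{-n}\Bigr\}\Bigr|
  \le n^2\,Q^{\,n-kQ/(Q-1)+5}.
\]
\end{lemma}

\begin{proof}
Put \(t=\lfloor(k-2)Q/(Q-1)\rfloor\). Then \(1\le t<n\) and
\(t\ge kQ/(Q-1)-5\), so it suffices to prove the bound \(nkQ^{n-t}\).
Read indices modulo \(n\), and let \(R_j=\{j-t+1,\ldots,j\}\).

\emph{Step 1: Label the words.}
Let \(\vec y\) be one of the words being counted. Give coordinate \(i\)
the cost \(-\log q_i(y_i)\ge0\), and let \(c\le\log Q\) be the mean
cost. The \(n\) windows \(R_j\) have average total cost \(tc\). Going
around the cycle, we find a \(j\) such that \(R_{j-1}\) costs at most
\(tc\) and \(R_j\) costs at least \(tc\). The complement of \(R_j\) then
costs at most \((n-t)c\), and
\(R_j\setminus\{j\}\subseteq R_{j-1}\) costs at most \(tc\). Thus
\begin{equation}
\label{eq:window}
  \prod_{i\notin R_j}q_i(y_i)\ge Q^{-(n-t)}
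  \qquad\text{and}\qquad
  \prod_{i\in R_j\setminus\{j\}}q_i(y_i)\ge Q^{-t}.
\end{equation}
Label \(\vec y\) by one such \(j\), together with its symbols outside
\(R_j\). By the first inequality, at most \(nQ^{n-t}\) labels occur.

\emph{Step 2: Count the words with one label.}
Let \(S\) be the set of words with a given label. Let
\(\vec Y,\vec Y'\) be independent and uniform on \(S\), let \(\pi_i\) be
the law of \(Y_i\), and put
\(\kappa_i=\Pr[Y_i=Y_i']=\E\,\pi_i(Y_i)\). Jensen's inequality and the
nonnegativity of relative entropy give
\[
  \log\kappa_i\ge\E\log\pi_i(Y_i)\ge\E\log q_i(Y_i).
\]
By the second inequality in~\eqref{eq:window}, it follows that
\(\prod_{i\in R_j\setminus\{j\}}\kappa_i\ge Q^{-t}\). The AM--GM
inequality, applied to these \(t-1\) numbers and the number \(1\), gives
\(\sum_{i\in R_j\setminus\{j\}}\kappa_i\ge t/Q-1\). The words of \(S\)
agree outside \(R_j\), so
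\[
  k\Bigl(1-\frac1{|S|}\Bigr)
  \le\E\,\bigl|\{i:Y_i\ne Y_i'\}\bigr|
  \le t-\Bigl(\frac tQ-1\Bigr)
  \le k-1 .
\]
Therefore \(|S|\le k\).
\end{proof}

\section{Leakage resilience below half}
\label{sec:main}

We now prove Theorem~\ref{thm:code}. Set
\[
  \delta=10^{-6},\qquad\eta=10^{-3},\qquad
  k=\lceil(1/2-\delta)n\rceil,\qquad d=k-1 .
\]
Throughout this section, \(n\) exceeds a suitable absolute constant,
\(C\) has dual distance at least \(k\), and \(\mu_i,f_i,g_i\) are as in
Section~\ref{sec:split}. In particular, two dual words that differ in at
most \(d\) places are equal. We bound the two sums in
Proposition~\ref{prop:split} at the cutoff \(r_0=(1-\eta)n\).

\subsection{The Plotkin bound for small supports}

\begin{proposition}[Bound for small supports]
\label{prop:small}
\(\displaystyle
\sum_{1\le|A|\le(1-\eta)n}\Gamma(\vec g_A)^2=O(n^3\,3^{-2\delta n})\).
\end{proposition}

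Put \(w_i(a)=|\widehat g_i(a)|^2\). Then \(w_i(0)=0\) and
\(\sum_aw_i(a)=1\), and \(w_i(a)\le1/2\) by~\eqref{eq:symmetry}. For
nonempty \(A\), let \(D_A\) be the set of dual words \(\vec y\) with
support exactly \(A\) and with \(w_i(y_i)>0\) for all \(i\in A\). These
are the only words that contribute to \(\Gamma(\vec g_A)\)
in~\eqref{eq:dual}. For \(\vec y\in D_A\), define
\[
  M(\vec y)=\Bigl(\prod_{i\in A}w_i(y_i)\Bigr)^{-1/|A|}\ \ge2 .
\]

\begin{lemma}[Weighted Singleton bound]
\label{lem:singleton}
For every nonempty \(A\subseteq[n]\),
\[
  \sum_{\vec y\in D_A}M(\vec y)^{-(|A|-d)}\le1
  \qquad\text{and}\qquad
  \Gamma(\vec g_A)^2\le\sum_{\vec y\in D_A}M(\vec y)^{-d}.
\]
\end{lemma}

\begin{proof}
Let \(r=|A|\). If \(r\le d\), then \(D_A\) is empty and both claims
hold. Otherwise arrange \(A\) in a cycle, and let \(T\) range over its
\(r\) arcs of length \(r-d\). Each coordinate lies in \(r-d\) arcs, so
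AM--GM gives
\[
  M(\vec y)^{-(r-d)}\le\frac1r\sum_T\prod_{i\in T}w_i(y_i).
\]
A word of \(D_A\) is determined by its symbols on \(T\). Hence
\(\sum_{\vec y\in D_A}\prod_{i\in T}w_i(y_i)\le1\) for each \(T\), which
proves the first claim. By~\eqref{eq:dual} and Cauchy--Schwarz,
\[
  \Gamma(\vec g_A)^2
  \le\Bigl(\sum_{\vec y\in D_A}M(\vec y)^{-r/2}\Bigr)^2
  \le\sum_{\vec y\in D_A}M(\vec y)^{-(r-d)}
     \sum_{\vec y\in D_A}M(\vec y)^{-d},
\]
and the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
By Lemma~\ref{lem:singleton}, it suffices to bound the sum of
\(M(\vec y)^{-d}\) over the disjoint sets \(D_A\) with
\(|A|\le(1-\eta)n\). We split this sum at \(L=10^4\).

\emph{Words with \(M(\vec y)\le L\).}
For real \(2\le M\le L\), let \(N(M)\) be the number of words in
\(\bigcup_AD_A\) with \(M(\vec y)\le M\). Define probability
distributions by
\[
  q_i(0)=\frac1{M+1},\qquad
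  q_i(a)=\frac{M\,w_i(a)}{M+1}\quad(a\ne0).
\]
A counted word \(\vec y\in D_A\) satisfies
\(\prod_iq_i(y_i)=(M+1)^{-n}(M/M(\vec y))^{|A|}\ge(M+1)^{-n}\).
Lemma~\ref{lem:plotkin} with \(D=C^\perp\) and \(Q=M+1\) therefore gives
\(N(M)=O(n^2)(M+1)^{n-k-k/M}\), and so
\[
  N(M)M^{-d}=O(n^2)\,(M+1)^{\,n-2k-k/M}\,(1+1/M)^k .
\]
Since \(e<3^{11/12}\) and \(M+1\ge3\), we have
\((1+1/M)^k\le e^{k/M}\le(M+1)^{11k/(12M)}\). Moreover
\(n-2k\le2\delta n\) and \(k/(12M)\ge0.48n/(12L)=4\delta n\). Thus
\[
  N(M)M^{-d}=O(n^2)\,(M+1)^{\,n-2k-k/(12M)}=O(n^2\,3^{-2\delta n}).
\]
Now round each \(M(\vec y)\le L\) up to a multiple of \(1/n\). This
changes \(M(\vec y)^{-d}\) by a factor of at most \((1+1/n)^d\le e\),
and at most \(Ln\) rounded values occur. These words therefore
contribute \(O(n^3\,3^{-2\delta n})\).

\emph{Words with \(M(\vec y)>L\).}
Here \(|A|\le(1-\eta)n\le2d\), so
\(M(\vec y)^{-d}\le L^{|A|-2d}M(\vec y)^{-(|A|-d)}\). By
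Lemma~\ref{lem:singleton}, each set \(A\) contributes at most
\(L^{|A|-2d}\). Write \(z=n-|A|\ge\eta n\), and use
\(\binom nz\le(en/z)^z\le(e/\eta)^z\). The total is at most
\[
  L^{n-2d}\sum_{z\ge\eta n}\Bigl(\frac e{\eta L}\Bigr)^z
  \le L^{2\delta n+2}\sum_{z\ge\eta n}3^{-z}
  =O(3^{-2\delta n}),
\]
because \(\eta L=10\), \(L<3^9\), and \(\eta=1000\delta\).
\end{proof}

\subsection{One difference for large supports}
\label{sec:large}

\begin{proposition}[Bound for large supports]
\label{prop:large}
If \(|A|>(1-\eta)n\), then \(|\Gamma(\vec f_A)|\le(3/4)^{n/32}\).
\end{proposition}

Write \(\Delta_hf(x)=f(x)f(x+h)\). We need three estimates for a single
coordinate.

\begin{lemma}[Differences of a centered bit]
\label{lem:local}
Let \(\tau\colon\F\to\{-1,1\}\) have mean \(\mu\), and let
\(f=\tau-\mu\). For every \(h\in\F\), we have
\(\|\Delta_hf\|_2\le1+\mu^2\) and
\(\|\widehat{\Delta_hf}\|_\infty\le1\). For uniform \(h\), we have
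\(\E_h\|\widehat{\Delta_hf}\|_\infty\le\sqrt{3/4}\).
\end{lemma}

\begin{proof}
Direct computation gives \(\E f^2=1-\mu^2\) and
\(\E f^4=1+2\mu^2-3\mu^4\le(1+\mu^2)^2\). The first two bounds follow,
since Cauchy--Schwarz gives \(\|\Delta_hf\|_2\le\|f\|_4^2\) and
\(\|\widehat{\Delta_hf}\|_\infty\le\|\Delta_hf\|_1\le\|f\|_2^2\).

Next, \(\E_h\|\Delta_hf\|_2^2=\|f\|_2^4\le1\). We also have
\(\E_x\Delta_hf(x)=\sum_a|\widehat f(a)|^2\chi(ah)\), so Parseval
and~\eqref{eq:symmetry} give
\(\E_h(\E_x\Delta_hf(x))^2=\sum_a|\widehat f(a)|^4\le1/2\).
Apply~\eqref{eq:symmetry} to \(\Delta_hf\) and average over \(h\). This
gives
\(\E_h\|\widehat{\Delta_hf}\|_\infty^2\le\frac12(1+\frac12)=\frac34\),
which implies the third bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Put \(m=\lceil n/8\rceil\) and \(u=\lceil n/7\rceil\). Let \(I\) consist
of the \(d-m\) indices of \(A\) with the largest \(|\mu_i|\), and let
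\(B=A\setminus I\). Then \(|I|\ge0.37n\) and \(0.62n\le|B|\le0.63n\), so
\[
  2u\le|I|\qquad\text{and}\qquad2u+m\le|B|\le d+u .
\]
Choose disjoint sets \(B_1,B_2,J\subseteq B\) of sizes \(u,u,m\).

\emph{Step 1: Remove \(I\).}
Let \(\vec X\) be uniform on \(C\), and let \(\vec H\) be independent
and uniform on the subcode of words vanishing on \(I\). Given
\(\vec X_I\), the words \(\vec X\) and \(\vec X+\vec H\) are independent
and identically distributed. The coordinates of \(\vec X_I\) are
independent and uniform, so Cauchy--Schwarz gives
\begin{equation}
\label{eq:difference}
\begin{aligned}
  \Gamma(\vec f_A)^2
  &\le\E\Bigl[\prod_{i\in I}f_i(X_i)^2\Bigr]\cdot
     \E\Bigl[\E\Bigl[\prod_{i\in B}f_i(X_i)\Bigm|\vec X_I\Bigr]^2\Bigr]\\
  &=\prod_{i\in I}(1-\mu_i^2)\cdot
     \E_{\vec H}\,\Gamma\bigl((\Delta_{H_i}f_i)_{i\in B}\bigr).
\end{aligned}
\end{equation}

\emph{Step 2: Expand on \(B\).}
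Fix \(\vec H\), put \(F_i=\Delta_{H_i}f_i\), and expand
\(\Gamma(\vec F_B)\) by~\eqref{eq:dual}. Bound each factor outside
\(B_1\cup B_2\) by \(\|\widehat F_i\|_\infty\). Since \(|B|-u\le d\), a
dual word supported in \(B\) is determined by its symbols on \(B_1\),
and also by its symbols on \(B_2\). Cauchy--Schwarz between these two
blocks, followed by Parseval and Lemma~\ref{lem:local}, gives
\begin{equation}
\label{eq:blocks}
  |\Gamma(\vec F_B)|
  \le\prod_{i\in B_1\cup B_2}\|F_i\|_2
     \prod_{i\in B\setminus(B_1\cup B_2)}\|\widehat F_i\|_\infty
  \le\prod_{i\in B_1\cup B_2}(1+\mu_i^2)
     \prod_{j\in J}\|\widehat{\Delta_{H_j}f_j}\|_\infty .
\end{equation}

\emph{Step 3: Average over \(\vec H\).}
As \(|I\cup J|=d\), the projection of \(C\) to \(I\cup J\) is onto. The
variables \((H_j)_{j\in J}\) are therefore independent and uniform. By
Lemma~\ref{lem:local}, the product over \(J\) in~\eqref{eq:blocks} has
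mean at most \((3/4)^{m/2}\). Let \(\mu=\min_{i\in I}|\mu_i|\), so that
\(|\mu_i|\le\mu\) on \(B\). Since \(|I|\ge2u\),
combining~\eqref{eq:difference} and~\eqref{eq:blocks} yields
\[
  \Gamma(\vec f_A)^2
  \le(1-\mu^2)^{2u}(1+\mu^2)^{2u}(3/4)^{m/2}
  \le(3/4)^{n/16}. \qedhere
\]
\end{proof}

\subsection{Combining the estimates}

\begin{proof}[Proof of Theorems~\ref{thm:code} and~\ref{thm:shamir}]
The number of sets \(A\) with \(|A|>(1-\eta)n\) is at most
\[
  \sum_{z\le\eta n}\binom nz
  \le\eta^{-\eta n}(1+\eta)^n
  \le(e/\eta)^{\eta n}\le e^{0.008n},
\]
while \((3/4)^{1/32}\le e^{-0.0089}\). Propositions~\ref{prop:split},
\ref{prop:small}, and~\ref{prop:large} now give
\[
  \SD\bigl(\vec\tau(\vec U_C),\vec\tau(\vec U_{\F^n})\bigr)
  \le O(n^{3/2}\,3^{-\delta n})+e^{-0.0009n}
  \le e^{-\delta n}
\]
for all large \(n\). No constant in the argument depends on the field,
the code, or the leakage maps, so Theorem~\ref{thm:code} follows. Every
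prime \(p>n\ge2\) is odd, and Lemma~\ref{lem:reduction} then gives
Theorem~\ref{thm:shamir}.
\end{proof}

\end{document}
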